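\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Gaussian Mean Testing under Truncation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does it take to decide whether a $d$-dimensional Gaussian has mean zero, if it is observed only inside a set $S$? Canonne, Gouleakis, Wang and Yang showed that the answer is $\Theta(\sqrt d)$ when $S$ is known, and that for unknown $S$ it passes from $\Theta(\sqrt d)$ to $\Theta(d)$ to infinity as the hidden mass grows. We give a short, self-contained proof of this whole classification. Strong convexity of the truncated likelihood is replaced by a swap of two samples, and the Hermite analysis behind the lower bound by the Cauchy--Schwarz inequality.
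\end{abstract}

\section{Introduction}

In Gaussian mean testing, one sees noisy copies of a vector $\mu\in\R^d$ and must decide whether $\mu$ is zero or has norm at least $\alpha$. About $\sqrt d/\alpha^2$ observations are enough, far fewer than the $d/\alpha^2$ needed to estimate $\mu$. Canonne, Gouleakis, Wang and Yang~\cite{CGWY} determined when this saving survives \emph{truncation}, in which observations outside some set are silently discarded.

Their proof rests on four earlier results: strong convexity of the truncated negative log-likelihood, a lower bound for hidden-direction distributions, a robust mean estimator, and a non-identifiability lemma. We prove their classification without invoking any of these. Beyond elementary calculus, we use the inequalities of Markov, Chebyshev, Jensen, Cauchy--Schwarz and Hoeffding, and dominated convergence.

\paragraph{Problem formulation.}
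Write $\gamma_\mu=\cN(\mu,I_d)$, and let $P_{\mu,S}$ be $\gamma_\mu$ conditioned on a measurable set $S\subseteq\R^d$. Fix $\alpha\in(0,1]$ and $\eps\in(0,1)$. A tester receives i.i.d.\ samples from $P_{\mu,S}$, with the promise $\gamma_\mu(S)\ge1-\eps$. With probability at least $2/3$, it must
\begin{itemize}
\item \textbf{(Completeness)} accept if $\mu=0$;
\item \textbf{(Soundness)} reject if $\|\mu\|\ge\alpha$.
\end{itemize}
The set is \emph{known} if the tester has a membership oracle for it. Throughout,
\[
\beta=1-\eps,\qquad \psi(\eps)=\eps\sqrt{\log(1/\eps)}.
\]

\subsection{Our contributions}

We reprove the main result of~\cite{CGWY}, namely their Table~1, with the dependence on $\alpha$ and $\eps$ that they obtain in Theorems~3.1, 3.4 and~4.3 and Lemma~3.5. It is stated in Table~\ref{tab:main}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
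Set & Regime & Sample complexity & Proof\\\hline
Unknown & $\alpha\ge9\psi(\eps)$, $\eps\le1/2$ & $\Theta(\sqrt d/\alpha^2)$ & Theorem~\ref{thm:small}\\\hline
Unknown & $4\eps\le\alpha\le\psi(\eps)/2$ & $\Omega(d/\eps)$ and $O(d/\alpha^2)$ & Theorem~\ref{thm:middle}\\\hline
Unknown & $\alpha\le2\eps$ & $\infty$ & Theorem~\ref{thm:large}\\\hline
Known & any $\alpha$, constant $\beta$ & $\Theta(\sqrt d/\alpha^2)$ & Theorem~\ref{thm:known}\\\hline
\end{tabular}
\caption{The classification. For an unknown set, every $\eps\ge1/2$ falls in the third row.}
\label{tab:main}
\end{table}

The proof is simpler in the following places.
\begin{itemize}
\item \emph{Known set.} The difficulty is to show that moving $\mu$ moves the truncated mean. In~\cite{CGWY} this comes from a Hessian bound~\cite[Lemma~4]{DGTZ18}, which relies on the Carbery--Wright inequality and weakens as $\|\mu\|$ grows. We swap a sample with a null sample. This writes the gap between the means as the expectation of a nonnegative quantity, for all $\mu$ at once (Lemma~\ref{lem:gap}). The tester uses null samples too, so it need not compute the truncated null mean.
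\item \emph{Intermediate regime.} We keep the hard instance of~\cite{CGWY}. Its analysis there goes through~\cite[Proposition~7.1]{DKS}, which uses Hermite expansions and an integral over the sphere. Cauchy--Schwarz and random signs suffice. For the upper bound, a majority vote takes the place of estimating $\mu$.
\item \emph{Impossibility.} We multiply out the normalizing constant in the tester's guarantee and then average over a random set. The whole comparison reduces to one dominated convergence argument.
\end{itemize}

The soundness clauses of Theorems~3.1 and~4.3 in~\cite{CGWY} are printed with the promise $\gamma_0(S)\ge1-\eps$, whereas the problem formulation there uses $\gamma_\mu(S)$. Neither promise implies the other. The body of this paper follows the problem formulation, and Appendix~\ref{app:null} proves both theorems under the other promise.

\subsection{Related Works}

\paragraph{Learning from truncated samples.}
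Daskalakis, Gouleakis, Tzamos and Zampetakis~\cite{DGTZ18} learn a truncated Gaussian from a membership oracle. We borrow their use of rejection sampling, and their idea of thinning two Gaussians to their common part by a random set. In~\cite{DGTZ19} they bound a truncated variance from below using only that the Gaussian density is bounded, an observation we also use. That gives another route to strong convexity, but one that has to track the mass of $S$ as the mean varies. The swap involves only the two means $0$ and $\mu$.

\paragraph{Mean testing.}
The inner-product test and its variance computation come from~\cite{CCKLW,DKP}, and the second-moment method with random signs is Ingster's (see~\cite{IS}). Section~\ref{sec:small} follows the plan of~\cite{CGWY}, with the bias bounded by the classical level-1 inequality (see~\cite{OD}). Wang, Oliveira and Gouleakis~\cite{WOG} extend the upper bounds for unknown sets beyond Gaussians, through moment bounds and directional medians. Our majority vote is the testing version of the standard directional-median estimator (see~\cite{DK}).

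\paragraph{Sources of the two identities.}
Conditioning on an unordered pair to cancel a selection mechanism goes back to Kalbfleisch~\cite{Kal} and Liang and Qin~\cite{LQ}. The resulting symmetry, and identities like~\eqref{eq:swap}, are familiar from fluctuation theorems in statistical physics~\cite{JW,MK}. The Gaussian integral in the lower bound is Pearson's formula for the mean square contingency~\cite{Pea}. We claim only their use in the present proof.

\section{Notation and Preliminaries}

\paragraph{Notation.}
Norms of vectors are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. The standard normal density and distribution function on $\R$ are $\varphi$ and $\Phi$. The density of $\gamma_\mu$ is $\varphi_\mu$, the mean of $P_{\mu,S}$ is $m_{\mu,S}$, and $G\sim\gamma_0$. The function $\psi$ is increasing on $(0,1/2]$.

\paragraph{Domination.}
If $\gamma_\mu(S)\ge p$, then $P_{\mu,S}\le\gamma_\mu/p$ as measures. So $X\sim P_{\mu,S}$ has $\E\ip{v}{X-\mu}^2\le1/p$ for every unit vector $v$, and
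\begin{equation}\label{eq:cov}
\Cov(X)\preceq I_d/p,\qquad \|\Cov(X)\|_F\le\sqrt d/p.
\end{equation}

We need two standard facts, and include their proofs.

\begin{algorithm}[ht]
\caption{Inner-product test at scale $a$~\cite{CCKLW,DKP}}\label{alg:ip}
\begin{algorithmic}[1]
\Statex \textbf{Input}: i.i.d.\ vectors $W_1,\dots,W_{2n}$ and $a>0$.
\State Let $Z=\ip{\frac1n\sum_{i\le n}W_i}{\frac1n\sum_{i>n}W_i}$.
\State Accept if $Z\le a^2/2$, and reject otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ip}
Let the $W_i$ have mean $m$ and covariance $\Sigma$. Put $b=\max(a,\|m\|)$, and suppose $n\ge400\|\Sigma\|_F/b^2$. With probability at least $9/10$, Algorithm~\ref{alg:ip} accepts if $\|m\|\le a/2$ and rejects if $\|m\|\ge a$.
\end{lemma}
\begin{proof}
The two averages are independent, so $\E Z=\|m\|^2$ and $\E Z^2=\|\Sigma/n+mm^\top\|_F^2$. Hence
\[
\Var Z=\frac{\|\Sigma\|_F^2}{n^2}+\frac{2m^\top\Sigma m}{n}\le\frac{b^4}{400^2}+\frac{b^4}{200}\le\frac{b^4}{160}.
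\]
By Chebyshev, $|Z-\|m\|^2|<b^2/4$ with probability at least $9/10$. This gives both claims.
\end{proof}

For lower bounds, let $v,w$ be independent and uniform in $\{\pm1/\sqrt d\}^d$, and put $\rho=\ip vw$. For real $s$,
\begin{equation}\label{eq:mgf}
\E e^{s\rho}=\cosh(s/d)^d\le e^{s^2/(2d)}.
\end{equation}

\begin{lemma}\label{lem:second}
Let $Q_v$ have density $L_v$ with respect to $\gamma_0$. If a tester using $n$ samples accepts $\gamma_0$ and rejects every $Q_v$, each with probability at least $2/3$, then
$\E_{v,w}\big[(\E_G L_v(G)L_w(G))^n\big]\ge13/9$.
\end{lemma}
\begin{proof}
The left side is $\E\Lambda^2$, where $\Lambda=\E_v\prod_{i\le n}L_v(x_i)$ and $x\sim\gamma_0^{\otimes n}$. If $f(x)$ is the probability of rejection, then
$\frac13\le\E[(f-\frac12)(\Lambda-1)]\le\frac12\sqrt{\E\Lambda^2-1}$.
\end{proof}

For $Q_v=\gamma_{\alpha v}$ the inner expectation is $e^{\alpha^2\rho}$, so~\eqref{eq:mgf} gives $e^{n^2\alpha^4/(2d)}\ge13/9$. Thus every tester needs
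\begin{equation}\label{eq:base}
n=\Omega(\sqrt d/\alpha^2),
\end{equation}
even if it is told that $S=\R^d$.

\section{Testing under Unknown Truncation}

We take the three regimes in order of increasing truncation. In the first, the truncated mean reveals the signal. In the second, the mean can be hidden but the medians cannot. In the third, nothing reveals it.

\subsection{When the Truncation Is Small: $\eps\sqrt{\log1/\eps}\lesssim\alpha$}\label{sec:small}

\begin{theorem}\label{thm:small}
If $\eps\le1/2$ and $\alpha\ge9\psi(\eps)$, the sample complexity for an unknown set is $\Theta(\sqrt d/\alpha^2)$.
\end{theorem}

\begin{lemma}[Shift of the mean]\label{lem:shift}
If $\gamma_\mu(S)\ge1-\eps\ge1/2$, then $\|m_{\mu,S}-\mu\|\le3\psi(\eps)$.
\end{lemma}
\begin{proof}
Translate so that $\mu=0$. Let $\delta=\gamma_0(S^c)$, which we may assume positive, and let $z=\E[G\mid G\notin S]$. Jensen's inequality on $S^c$ gives
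\[
1=\E e^{\ip zG-\|z\|^2/2}\ge\delta e^{\|z\|^2/2}.
\]
Since $(1-\delta)m_{0,S}+\delta z=0$, we get $\|m_{0,S}\|\le2\delta\sqrt{2\log(1/\delta)}\le3\psi(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By Lemma~\ref{lem:shift}, $\|m_{\mu,S}\|$ is at most $\alpha/3$ if $\mu=0$, and at least $2\alpha/3$ if $\|\mu\|\ge\alpha$. By~\eqref{eq:cov} and Lemma~\ref{lem:ip}, Algorithm~\ref{alg:ip} succeeds with $a=2\alpha/3$ and $n=\lceil1800\sqrt d/\alpha^2\rceil$. The lower bound is~\eqref{eq:base}.
\end{proof}

\subsection{When the Truncation Is Intermediate: $\eps\lesssim\alpha\lesssim\eps\sqrt{\log1/\eps}$}

\begin{theorem}\label{thm:middle}
Let the set be unknown and $\eps\le1/2$. If $\alpha\le\psi(\eps)/2$, then $\Omega(d/\eps)$ samples are necessary, even when the null distribution is promised to be untruncated. If $\alpha\ge4\eps$, then $O(d/\alpha^2)$ samples are sufficient.
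\end{theorem}

\begin{proof}[Proof of the lower bound]
\emph{The instance.} We shift the Gaussian along $v$, then cut off a tail so that the mean returns to zero. Choose $t\ge0$ with $\Phi(-t)=\eps$, and set
\[
\theta=\frac{\varphi(t)}{1-\eps},\qquad S_v=\{x:\ip vx\le\theta+t\},\qquad Q_v=P_{\theta v,S_v}.
\]
Then $\gamma_{\theta v}(S_v)=1-\eps$, and $Q_v$ has mean zero because $\int_{-\infty}^t y\varphi(y)\,dy=-\varphi(t)$. In particular $\theta\le3\psi(\eps)$ by Lemma~\ref{lem:shift}.

The mean $h=\varphi(t)/\eps$ of the normal tail beyond $t$ is at least $t$. So
$1/\eps=h/\varphi(t)\le\sqrt{2\pi}\,he^{h^2/2}\le e^{2h^2}$, where we used $2\pi h^2\le3eh^2\le e^{3h^2}$. Therefore $\theta\ge\eps h\ge\psi(\eps)/2\ge\alpha$, and every $Q_v$ must be rejected.

The density of $Q_v$ with respect to $\gamma_0$ is $L_v(x)=1+g(\ip vx)$, where
\[
1+g(y)=\frac{e^{\theta y-\theta^2/2}\,\mathbf 1\{y\le\theta+t\}}{1-\eps}.
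\]
Let $U,V$ be independent standard normals. Since $Q_v$ is centered and $\theta^2=O(\eps)$,
\[
\E g(U)=\E[Ug(U)]=0,\qquad \kappa:=\E g(U)^2\le\frac{e^{\theta^2}}{(1-\eps)^2}-1=O(\eps).
\]

\emph{Two directions are almost uncorrelated.} We claim that
\begin{equation}\label{eq:corr}
\E_G[L_v(G)L_w(G)]-1=\E_G[g(\ip vG)g(\ip wG)]\le2\kappa\rho^2.
\end{equation}
By Cauchy--Schwarz the middle term is at most $\kappa$, so we may assume $\rho^2\le1/2$. Let $K$ be the density of $(\ip vG,\ip wG)$ with respect to the law of $(U,V)$, evaluated at $(U,V)$. Then
\[
\E K=1,\qquad \E[KUV]=\rho,\qquad \E K^2=\frac1{1-\rho^2}.
\]
For the last formula, use the coordinates $(U\pm V)/\sqrt2$. In them, $K$ is the product of the densities of $\cN(0,\sigma^2)$ with respect to $\cN(0,1)$ for $\sigma^2=1\pm\rho$, and each factor has second moment $(\sigma^2(2-\sigma^2))^{-1/2}$.

The product $g(U)g(V)$ has $L^2$ norm $\kappa$ and is orthogonal to the orthonormal pair $1,UV$. So the middle term of~\eqref{eq:corr} equals
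\[
\E\big[g(U)g(V)\,(K-1-\rho UV)\big]\le\kappa\sqrt{\frac1{1-\rho^2}-1-\rho^2}=\frac{\kappa\rho^2}{\sqrt{1-\rho^2}}\le2\kappa\rho^2.
\]

\emph{Conclusion.} Take $U$ independent of $\rho$. By Lemma~\ref{lem:second}, \eqref{eq:corr} and~\eqref{eq:mgf}, a tester with $n$ samples has
\[
\frac{13}9\le\E e^{2\kappa n\rho^2}=\E e^{2\sqrt{\kappa n}\,U\rho}\le\E e^{2\kappa nU^2/d}.
\]
Since $\E e^{U^2/4}=\sqrt2<13/9$, this forces $n>d/(8\kappa)=\Omega(d/\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\mathcal V$ be a maximal $1/2$-separated set of unit vectors. Comparing volumes gives $|\mathcal V|\le5^d$. By maximality, every unit vector has inner product at least $7/8$ with some $v\in\mathcal V$. Put $s=3\alpha/7$. The tester rejects if and only if, for some $v\in\mathcal V$, more than half of its $n$ samples satisfy $\ip vX>s$.

If $\mu=0$, consider the event $\ip vX>s$ for each $v\in\mathcal V$. If $\|\mu\|\ge\alpha$, choose one $v\in\mathcal V$ with $\ip v\mu\ge7\alpha/8\ge2s$, and consider the event $\ip vX\le s$. By domination, and since $\varphi\ge1/3$ on $[0,s]$, each of these events has probability at most
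\[
\frac{\Phi(-s)}{1-\eps}\le\frac{1/2-\alpha/7}{1-\alpha/4}\le\frac12-\frac\alpha{56}.
\]
The tester errs only if one of them holds for at least half of the samples. By Hoeffding's inequality this has probability at most $5^de^{-2n(\alpha/56)^2}$, which is below $1/3$ for some $n=O(d/\alpha^2)$.
\end{proof}

\subsection{When the Truncation Is Large: $\alpha\lesssim\eps$}

\begin{theorem}\label{thm:large}
If the set is unknown and $\alpha\le2\eps$, no finite number of samples is sufficient.
\end{theorem}
\begin{proof}
Let $r=\min(\varphi_0,\varphi_{\alpha e_1})$, so that $\int r=2\Phi(-\alpha/2)\ge1-\alpha/\sqrt{2\pi}>1-\eps$. Fix $\mu\in\{0,\alpha e_1\}$. Tile $\R^d$ by cubes of side $\tau$, give the cubes independent uniform labels in $[0,1]$, and let
\[
S_\tau=\{x:\text{the label of the cube containing $x$ is at most }r(x)/\varphi_\mu(x)\}.
\]
Any $k$ distinct points lie in distinct cubes once $\tau$ is small, and then they belong to $S_\tau$ independently. By Fubini and dominated convergence, every bounded measurable $f$ therefore satisfies
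\begin{equation}\label{eq:limit}
\E\int_{S_\tau^k}f\,d\gamma_\mu^{\otimes k}\longrightarrow\int f\,r^{\otimes k}\qquad(\tau\to0).
\end{equation}
With $f=1$ and $k=1,2$, this says that $\gamma_\mu(S_\tau)\to\int r$ in $L^2$. So $S_\tau$ satisfies the promise with probability tending to $1$.

Suppose that a tester with $n$ samples exists. Let $f_\mu(x)$ be the probability that its answer on input $x$ is the wrong one for $\mu$. The integral $\int_{S^n}(f_\mu-\frac13)\,d\gamma_\mu^{\otimes n}$ is at most $0$ when $S$ satisfies the promise, and is always at most $1$. Hence~\eqref{eq:limit} gives $\int(f_\mu-\frac13)\,r^{\otimes n}\le0$. Add these inequalities for the two values of $\mu$. Since $f_0+f_{\alpha e_1}=1$, we obtain $\frac13(\int r)^n\le0$, a contradiction.
\end{proof}

\section{Testing under Known Truncation}

With a membership oracle, the tester can produce its own samples from $P_{0,S}$ and subtract them from the data. The differences are centered under the null hypothesis, whatever the set.

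\begin{algorithm}[ht]
\caption{Tester with a membership oracle}\label{alg:known}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\alpha$, $\beta$, an oracle for $S$, and samples $X_1,X_2,\dots$ from $P_{\mu,S}$.
\State Set $a=\beta^2\alpha/20$ and $n=\lceil400\cdot101\sqrt d/(\beta a^2)\rceil$.
\State Query $\lfloor20n/\beta\rfloor$ independent points drawn from $\gamma_0$. Reject if fewer than $2n$ lie in $S$.
\State Let $Y_1,\dots,Y_{2n}$ be the first $2n$ that do. Run Algorithm~\ref{alg:ip} at scale $a$ on $W_i=X_i-Y_i$.
\end{algorithmic}
\end{algorithm}

The analysis rests on one lemma.

\begin{lemma}[Swap lemma]\label{lem:gap}
If $\|\mu\|\ge\alpha$ and $\max(\gamma_0(S),\gamma_\mu(S))\ge p>0$, then $\|m_{\mu,S}-m_{0,S}\|\ge p^2\alpha/20$.
\end{lemma}
\begin{proof}
Let $X\sim P_{\mu,S}$ and $Y\sim P_{0,S}$ be independent. Put $u=\mu/\|\mu\|$ and $D=\ip u{X-Y}$. The joint density $q(x,y)$ of $(X,Y)$ is $e^{\ip\mu x}$ times a symmetric function of $x$ and $y$. Hence
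\[
q(x,y)-q(y,x)=\big(q(x,y)+q(y,x)\big)\tanh\frac{\ip\mu{x-y}}2.
\]
Multiplying by $\ip u{x-y}/2$ and integrating gives
\begin{equation}\label{eq:swap}
\E D=\E\Big[D\tanh\frac{\|\mu\|D}2\Big].
\end{equation}
The integrand on the right is nonnegative and increases with $|D|$ and with $\|\mu\|$.

By domination, one of $\ip uX$ and $\ip uY$ has density at most $1/(p\sqrt{2\pi})$. By independence, so does $D$. Thus $\Pr[|D|>p]\ge1-2/\sqrt{2\pi}>1/5$. Since $\tanh y\ge y/2$ on $[0,1]$,
\[
\|m_{\mu,S}-m_{0,S}\|\ge\E D\ge\frac p5\tanh\frac{\alpha p}2\ge\frac{p^2\alpha}{20}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:known}
For all $\alpha\in(0,1]$ and $\eps\in(0,1)$, Algorithm~\ref{alg:known} is a tester that uses $2n=O(\sqrt d/(\beta^5\alpha^2))$ samples and $O(n/\beta)$ queries. For constant $\beta$, the sample complexity for a known set is $\Theta(\sqrt d/\alpha^2)$.
\end{theorem}
\begin{proof}
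If $\gamma_0(S)<\beta/100$, then $\mu\ne0$ by the promise. The expected number of queries landing in $S$ is at most $n/5$, so by Markov's inequality Line~2 correctly rejects with probability at least $9/10$.

Now let $\gamma_0(S)\ge\beta/100$. Imagine that the queries continue until $2n$ of them land in $S$, so that the $Y_i$ are i.i.d.\ from $P_{0,S}$. By~\eqref{eq:cov}, $\|\Cov(W_i)\|_F\le101\sqrt d/\beta$. The mean of $W_i$ is zero if $\mu=0$, and has norm at least $a$ if $\|\mu\|\ge\alpha$, by Lemma~\ref{lem:gap}. By Lemma~\ref{lem:ip}, Line~3 is correct with probability at least $9/10$.

The cutoff in Line~2 can add an error only when $\mu=0$. In that case the expected number of queries needed is at most $2n/\beta$, so the cutoff is exceeded with probability at most $1/10$. The total error is at most $1/5$. The lower bound is~\eqref{eq:base}.
\end{proof}

If $m_{0,S}$ is available exactly, as in~\cite{CGWY}, no simulation is needed: apply Lemmas~\ref{lem:ip} and~\ref{lem:gap} to $W_i=X_i-m_{0,S}$.

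\section{Conclusion and Future Work}

The upper bounds use two properties of truncation.
\begin{itemize}
\item \textbf{Unknown set}: the truncated law is at most $1/(1-\eps)$ times the Gaussian. This controls its mean, covariance and medians.
\item \textbf{Known set}: in addition, the set cancels when a sample and a null sample are swapped.
\end{itemize}
Identity~\eqref{eq:swap} holds for exponential tilts of any base measure, provided the means exist, so it may be useful for other truncated exponential families. In the intermediate regime, we have not determined the exact dependence on $\alpha$ and $\eps$ between $d/\eps$ and $d/\alpha^2$.

\appendix

\section{Measuring the Set under the Null}\label{app:null}

Suppose we are promised only that $\gamma_0(S)\ge\beta$. The swap lemma still applies, but for distant $\mu$ the covariance of $P_{\mu,S}$ can be large. We handle this by appending second moments to each sample, so that a large covariance itself counts as evidence against the null. Nothing in the body depends on this appendix.

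\begin{theorem}
There is an absolute constant $C$ such that the following hold under the promise $\gamma_0(S)\ge\beta=1-\eps$.
\begin{enumerate}
\item[(a)] If $S$ is unknown, $\eps\le1/2$ and $\alpha\ge C\psi(\eps)$, then $O(\sqrt d/\alpha^2)$ samples suffice.
\item[(b)] If $S$ is known, then $O(\sqrt d/(\beta^5\alpha^2))$ samples suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
For a large absolute constant $A$, set
\[
a=\beta^2\alpha/100,\qquad R=A\sqrt d/(\beta a),\qquad n=\lceil800R/a\rceil=O\big(\sqrt d/(\beta^5\alpha^2)\big).
\]
Let $B$ be the ball of radius $R/2$ about the origin, and let $T=S\cap B$. Since $\|G\|^2$ has mean $d$ and variance $2d$, Chebyshev gives $\eta:=\gamma_0(B^c)=O(d/R^4)=O(\beta^4a^4/(A^4d))$. So for large $A$,
\[
2n\eta/\beta\le1/10,\qquad \sqrt\eta\le a/24,\qquad \gamma_0(T)\ge\beta-\eta\ge\beta/2.
\]
Draw $2n$ samples, and reject if any lies outside $B$. When $\mu=0$ this has probability at most $1/10$. Conditioned on all lying in $B$, the samples are i.i.d.\ from $P_{\mu,T}$.

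For each sample $X$, put $W=X$ in case~(a). In case~(b) put $W=X-Y$, with a fresh $Y\sim P_{0,T}$ obtained by rejection sampling in at most $2/\beta$ expected queries. In both cases $\|W\|\le R$.

If $\|\mu\|\ge\alpha$, Lemma~\ref{lem:gap} with $p=\beta/2$ gives $\|m_{\mu,T}-m_{0,T}\|\ge5a/4$. In case~(a) we have $a\ge\alpha/400$, and a large $C$ forces $\eps\le1/4$. Lemma~\ref{lem:shift} then gives
\[
\|m_{0,T}\|\le3\psi(\eps+\eta)\le3\psi(\eps)+3\sqrt\eta\le a/4.
\]
So in both cases $\|\E W\|\le a/4$ if $\mu=0$, and $\|\E W\|\ge a$ if $\|\mu\|\ge\alpha$. When $\mu=0$, domination also gives $M:=\E WW^\top\preceq(4/\beta)I_d$.

Run Algorithm~\ref{alg:ip} at scale $a$ on the vectors $\widehat W=(W,WW^\top/R)\in\R^{d+d^2}$, whose mean is $\widehat m=(\E W,M/R)$. If $\mu=0$, then $\|\widehat m\|\le a/4+4a/A\le a/2$. If $\|\mu\|\ge\alpha$, then $\|\widehat m\|\ge a$.

It remains to check the sample size. For an independent copy $W'$, put $\xi=\ip W{W'}$, so that $|\xi|\le R^2$. Then
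\[
\|\Cov(\widehat W)\|_F^2\le\|\E\widehat W\widehat W^\top\|_F^2=\E(\xi+\xi^2/R^2)^2\le4\E\xi^2=4\|M\|_F^2\le4R^2\|\widehat m\|^2.
\]
Hence $400\|\Cov(\widehat W)\|_F/\max(a,\|\widehat m\|)^2\le800R/a\le n$, and Lemma~\ref{lem:ip} applies. The total error is at most $1/5$.
\end{proof}

The condition $\eps\le1/2$ in~(a) loses nothing. In the proof of Theorem~\ref{thm:large}, the sets used for $\mu=\alpha e_1$ contain the halfspace $\{x_1\le\alpha/2\}$, whose $\gamma_0$-mass exceeds $1/2$. So for $\eps\ge1/2$ that proof rules out a tester under the present promise as well.

\end{document}
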